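# Keyless Removable Jamming for Over-the-Air Federated Learning: An Exact Criterion Against Multi-Antenna Eavesdroppers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jammers that protect over-the-air federated learning (OTA-FL) also distort the aggregate at the base station (BS). We ask which sets of jammers can avoid this cost when they share no randomness but may choose their signal distributions freely. We answer the question for static real Gaussian channels, single-antenna devices and BS, known gains to the BS, and unrestricted jamming power. Divide each jammer's channel to the eavesdropper by its gain to the BS. Jamming that the BS can remove and that blinds the eavesdropper, for every signal range and with arbitrarily small error, exists if and only if no nonzero combination of the eavesdropper's antennas gives every jammer the gain 0 or 1. This criterion holds for every channel matrix. It is unchanged when the eavesdropper's channel is known only to lie in a compact set. When that channel is known, the required amplitude is polynomial in the signal range and the inverse error. The construction also decides, for every channel matrix, whether a Gaussian wiretap channel with independent helpers and a multi-antenna eavesdropper has positive secure degrees of freedom. For a known channel and error-free removal, we determine all signal directions that can be hidden; the gain −1 then joins 0 and 1.**

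***Index Terms*—Over-the-air federated learning, cooperative jamming, differential privacy (DP), secure degrees of freedom, subset sums.**

## I. Introduction

In OTA-FL, edge devices transmit their gradients simultaneously and the channel adds them. This saves bandwidth, but the analog uplink can be overheard. Yan *et al.* [1] protect it by scheduling some devices as jammers, which send independent Gaussian noise. The noise provides DP at the BS and raises the eavesdropper's mean squared error. All of it enters the model update, including the part needed only for security. Their scheduler therefore trades accuracy against security and favors jammers close to the eavesdropper.

This raises a question about the jammer set itself. *For which sets is the trade-off forced by the independence of the jammers, and for which is it only a consequence of using Gaussian noise?*

Two ways of avoiding the distortion have been studied in over-the-air computation. Frey *et al.* [2] let the receiver decode and cancel one jammer, which must be stronger at the receiver than at the eavesdropper. The schemes in [3]–[5] use noise that cancels at the receiver, which requires correlated secret randomness at the devices.

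For digital messages, He and Yener [6] proved that one independent helper gives positive secure degrees of freedom (s.d.o.f.) against a single-antenna eavesdropper, on every fully connected channel that is not degraded. Theirs is the closest result to ours. Exact s.d.o.f. values are known for several helpers [7], for an unknown eavesdropper channel [8], and for a multi-antenna helper and eavesdropper [9], in each case for almost all gains.

An almost-everywhere statement does not settle our question, because an eavesdropper who can choose her channel within a region can choose an exceptional one. For example, jamming from a common lattice fails at every rational channel matrix once the signal range is large, and these matrices are dense. To our knowledge, the channels on which *every* independent jamming scheme fails have not been identified for a multi-antenna eavesdropper.

### A. Contributions

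All results concern the static real model of Section II.

- ***An exact criterion.*** With unrestricted jamming power, removable jamming can blind the eavesdropper at all signal ranges exactly when she has no *binary beam*. This is a combination of her antennas that receives the plain sum of a subset of the jammers. With shared keys, only the empty and full subsets are obstacles. Without keys, every subset is one.
- ***Polynomial amplitude for a known channel.*** The exponent depends only on the number of jammers. It is very large, so this is a feasibility result and not a practical design.
- ***Unknown eavesdropper channel.*** One jamming law serves any compact set of channels without binary beams. We prove no power bound in this case.
- ***Consequences.*** Under the criterion, the uplink of [1] can be secured while the DP guarantee is kept and, with high probability, the trained model is unchanged. We also extend the positivity theorem of [6] to any number of helpers and eavesdropper antennas, with a matching converse.

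The main new tool is a branching-process distribution for the jammers (Lemma 3). Its combinatorial idea is related to the sets with many differences and few sums of Haight [10] and Ruzsa [11], and to Nathanson's extension [12], where nonvanishing subset sums also appear. Those results count elements of sets, whereas we need a statement about independent random variables. We also use rare symbols as in capacity per unit cost [13], and one-way key agreement by random binning [14], [15].

## II. System Model and Preliminaries

Logarithms are natural, and TV denotes total variation distance. For $v\in\mathbb R^J$ and $S\subseteq\{1,\dots,J\}$, write $v(S)=\sum_{j\in S}v_j$ and $v_\Sigma=\sum_j v_j$. The indicator vector of $S$ is $\mathbf 1_S$, and $e_j$ is the $j$th unit vector.

### A. Aggregation with independent jammers

*1) Signals:* We use the unbiased aggregation of [1], with one real channel use per gradient coordinate. Each device knows its gain $h_{n,B}\neq0$ to the BS. Learner $n$ sends $\varphi g_n/h_{n,B}$, where $g_n$ is its gradient coordinate and $\varphi$ is the alignment coefficient. Jammer $j\in\{1,\dots,J\}$ sends $w_j/h_{j,B}$. The BS and an eavesdropper with $M$ antennas receive

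$$y=s+w_\Sigma,\qquad z=t+Ew+r,\qquad r\sim\mathcal N(0,I_M).\tag{1}$$

Here $s$ is what the BS would receive without $w$. It consists of $\varphi\sum_n g_n$, thermal noise, and any Gaussian noise sent for DP. The vector $t$ is the corresponding signal at the eavesdropper, excluding her thermal noise $r$. Column $j$ of $E\in\mathbb R^{M\times J}$ is jammer $j$'s channel to her, divided by $h_{j,B}$ and by her noise standard deviation. We write $V(E)$ for the row space of $E$.

*2) Threat model:* The eavesdropper knows all channels, distributions and decoders, and observes the uplink. The designer knows only that $E$ lies in a given set $\mathcal E$. The jammers use independent private randomness and share no secret with anyone. Protection of the downlink is outside the model.

### B. Removability and blinding

**Definition 1.** *A jamming law is a finitely supported distribution of $w\in\mathbb R^J$ with independent coordinates. Its amplitude is $\max\|w\|_1$. It is $(R,\delta)$-removable if some map $\mathrm{Dec}$ satisfies*

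$$\Pr\big[\mathrm{Dec}(s+w_\Sigma)=w_\Sigma\text{ for all }|s|\le R\big]\ge1-\delta .$$

On this event the BS recovers $s$ exactly. We measure the leakage of a signal $t$ by

$$\ell_E(t)=\mathrm{TV}(t+Ew+r,\;Ew+r).$$

**Definition 2.** *The set $\mathcal E$ can be blinded if, for all $R\ge1$ and $\delta>0$, some $(R,\delta)$-removable law has $\ell_E(t)\le\delta$ for all $E\in\mathcal E$ and $\|t\|\le R$. A direction $x\in\mathbb R^J$ is protectable on $\mathcal E$ if the same holds for the signals $t=sEx$ with $|s|\le R$.*

**Definition 3.** *A binary beam of $E$ is a vector $u\ne0$ with $u^{\mathsf T}E=\mathbf 1_S^{\mathsf T}$ for some possibly empty set $S$. It exposes the jammers in $S$.*

Leakage is subadditive in $t$. Also, $\mathrm{TV}(a+r,a'+r)\le\|a-a'\|/2$. Hence a law of amplitude $A$ satisfies

$$|\ell_E(sEe_j)-\ell_{E'}(sE'e_j)|\le(A+|s|)\,\|E-E'\|.\tag{2}$$

**Lemma 1.** *Let one law be $(R,\delta)$-removable with amplitude $A$, and let another be $(R+A,\delta')$-removable. The sum of independent draws from them is $(R,\delta+\delta')$-removable. Its leakage is at most the smaller of their leakages.*

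*Proof:* The BS removes the second draw and then the first. Adding independent noise cannot increase total variation distance. ■

We call this operation *stacking*. It shows that protectability is preserved under finite unions of channel sets, and that finitely many protectable directions can be protected by one law.

## III. Theoretical Analysis

### A. The criterion

**Theorem 1.** *Let $\mathcal E$ be a compact set of real $M\times J$ matrices.*

*(a) $\mathcal E$ can be blinded if and only if no $E\in\mathcal E$ has a binary beam.*

*(b) If every $E\in\mathcal E$ has rank $M$, then $e_j$ is protectable on $\mathcal E$ if and only if no $E\in\mathcal E$ has a beam exposing $j$.*

*Proof:* Necessity is proved in Section III-B and sufficiency in Section V. ■

For one antenna and positive gains, as in [1], the criterion says that the ratios $h_{j,E}/h_{j,B}$ are not all equal. No jammer needs to be close to either receiver. In general, at least $M+1$ jammers are required. If $J=M+1$ and $\ker E=\mathbb Rv$, the criterion says that no nonempty subset of the entries of $v$ sums to zero.

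Consider the examples

$$E_1=\begin{pmatrix}1&3&1\\2&4&1\end{pmatrix},\qquad E_2=\begin{pmatrix}1&2&1\\2&1&1\end{pmatrix}.$$

Neither row space contains $(1,1,1)$, so strong zero-sum noise generated from shared keys would blind both. The rows of $E_1$ differ by $(1,1,0)$, so independent jammers cannot blind it. The kernel of $E_2$ is spanned by $(1,1,-3)$, so they can blind $E_2$, although the eavesdropper can isolate $w_1-w_2$.

### B. Leakage through a binary beam

The next lemma allows any block length, jamming distributions and power. It assumes only that the BS estimates its signal accurately.

**Lemma 2.** *Let $u^{\mathsf T}E=\mathbf 1_S^{\mathsf T}$. Over $d$ channel uses, let the jammers send independent random vectors in $\mathbb R^d$, and let $r_B$ be independent noise, possibly zero. Suppose that an estimator $\Psi$ satisfies*

$$\Pr[\|\Psi(s+w_\Sigma+r_B)-s\|>\eta]\le\delta\quad\text{for every fixed }\|s\|\le R.$$

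*Then, for every $\rho\in(0,R)$ and every signal with $\|u^{\mathsf T}t\|\le R-\rho$, the eavesdropper can estimate $u^{\mathsf T}t$ within $\eta+\rho$, except with probability $\delta+\Pr[\|u^{\mathsf T}r\|>\rho]$.*

*Proof:* She forms $u^{\mathsf T}z$ and adds fresh copies of $r_B$ and of $w_j$ for $j\notin S$. By independence, the result is distributed as the BS's observation with input $s=u^{\mathsf T}t+u^{\mathsf T}r$, and this input is independent of the jamming. She applies $\Psi$. ■

A removable law gives such an estimator with $\eta=0$ and $r_B=0$. For large $R$, the eavesdropper can therefore distinguish $t=0$ from a signal for which $u^{\mathsf T}t$ is a fixed fraction of $R$, at most $R/2$. The leakage of that signal is at least $1-2\delta-o(1)$. Taking $t$ parallel to $u$, or to $Ee_j$ with $j\in S$, proves necessity in Theorem 1. By (2), the required amplitude also diverges as $E$ approaches a matrix that exposes the protected jammer, for small $\delta$ and large $R$.

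### C. An advantage from a rare symbol

From now on $J\ge2$, and we protect $e_1$. For $v\in\ker E$, the eavesdropper cannot distinguish jamming vectors that differ by a multiple of $v$. The following lemma turns this single ambiguous direction into an advantage for the BS.

**Lemma 3.** *There are constants $q\in(0,1/2)$ and $p_0>0$, depending only on $J$, with the following property. Let $v\in\mathbb R^J$ satisfy $v(S)\neq0$ whenever $1\in S$. Then there is a random pair $(b,k)\in\{0,1\}\times\mathbb R^J$ such that:*

1. *$(b,k_1),k_2,\dots,k_J$ are independent and $\Pr[b=1]=q$;*
2. *$(b,k)$ has finite support, and each of its values has probability at least $p_0$;*
3. *distinct values of $Y=k_\Sigma$ differ by at least $1$;*
4. *for $Z=k\bmod\mathbb Rv$, we have $H(b\mid Z)\ge H(b\mid Y)+q$.*

*Proof:* See Appendix A. ■

The BS sometimes sees an output that is impossible when $b=0$, and so gains information of order $q\log(1/q)$. Everything the eavesdropper sees when $b=1$ has an explanation with $b=0$. A subcritical branching process gives these explanations finite expected log-cost, so she gains only $O(q)$.

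### D. From the advantage to removable jamming

Fix $(b,k)$ from Lemma 3 and take independent copies $(b_i,k_i)$, $i=1,\dots,n$. In this context $k_i\in\mathbb R^J$ denotes the $i$th copy. Put

$$\gamma=q/5,\qquad \lambda=\min\Big\{\frac{\gamma}{8J},\ \frac{\gamma^2}{2\log^2(1/p_0)}\Big\},\qquad\Theta=e^{3\lambda n}.$$

**Definition 4.** *A carrier for $\mathcal E$ is a finitely supported random vector $c\in\mathbb R^J$, in which $c_j$ depends only on jammer $j$'s coordinates of $k^n$ and on its own additional randomness, such that:*

*(C1) distinct values of $c_\Sigma$ differ by at least $\Theta$, and $c_\Sigma$ determines $Y^n$;*

*(C2) for each $E\in\mathcal E$, the density of $U_E=Ec+r$ given $(b^n,k^n)$ is at most $e^{\gamma n}\psi_E(\cdot\mid Z^n)$, for some conditional probability density $\psi_E$.*

**Lemma 4.** *Let $\mathcal E$ be bounded. Suppose that for all large $n$ it has a carrier of amplitude $A_n\le e^{O(n)}$. Then, for all large $n$, there is an $(e^{\lambda n},O(e^{-\lambda n}))$-removable law of amplitude $O(e^n(A_n+\Theta))$ with*

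$$\ell_E(sEe_1)=O(e^{-\lambda n})\qquad\text{for all }E\in\mathcal E,\ |s|\le e^{\lambda n}.$$

*In particular, $e_1$ is protectable on $\mathcal E$.*

*Proof:* See Appendix B. ■

Jammer 1 derives a mask from $b^n$ and transmits it together with the carrier. The BS reconstructs the mask within the same channel use, while the eavesdropper learns almost nothing about it. It remains to construct carriers.

## IV. Design for a Known Eavesdropper Channel

**Theorem 2.** *Let $J\geq2$, and suppose that no beam of $E$ exposes jammer 1. For all $R\ge1$ and $\delta\in(0,1)$, there is an $(R,\delta)$-removable law with $\ell_E(sEe_1)\le\delta$ for $|s|\le R$, whose amplitude is at most*

$$C(E)\,(R/\delta)^{C_J}.$$

*The exponent $C_J$ depends only on $J$. If $E$ has no binary beam, a bound of the same form holds for a law that hides all $\|t\|\le R$.*

*Proof:* No $\mathbf 1_S$ with $1\in S$ lies in $V(E)=(\ker E)^\perp$. A real vector space is not a finite union of proper subspaces, so some $v\in\ker E$ has $v(S)\ne0$ for all these sets. Apply Lemma 3. The set $\mathcal Y$ of values of $Y$ has at most $1/p_0$ elements.

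Draw $\theta_1,\dots,\theta_n$ independently and uniformly from $[0,2\Theta|\mathcal Y|^{2n}]$. For distinct $y,y'\in\mathcal Y^n$, the probability that $|\theta\cdot(y-y')|<\Theta$ is at most $|\mathcal Y|^{-2n}$. There are fewer than $|\mathcal Y|^{2n}$ pairs, so some fixed $\theta$ separates them all.

Put $c=\sum_i\theta_ik_i$. Then (C1) holds. Since $Ev=0$, the vector $Ec$ is a function of $Z^n$, so (C2) holds. The amplitude is $O(n\Theta p_0^{-2n})$. Lemma 4, with $n=\lceil\lambda^{-1}\log(CR/\delta)\rceil$ and $C$ large in terms of $E$, proves the first claim.

If $E$ has no binary beam, it has rank $M$. Every $t$ then equals $Ex$ with $\|x\|_\infty\le C'(E)\|t\|$. Stack the laws for $e_1,\dots,e_J$ and use subadditivity. This composes $J$ polynomial bounds. ■

## V. Design for an Unknown Eavesdropper Channel

The preceding carrier uses an exact kernel vector. To remove this dependence, we classify channels by the integer vectors in their row spaces.

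### A. Channels with prescribed integer relations

**Lemma 5.** *Let $W\subseteq\mathbb R^J$ be spanned by integer vectors and contain no $\mathbf 1_S$ with $1\in S$. There is a finite set $\mathcal A\subset\mathbb Z^J\setminus W$ such that $e_1$ is protectable on every compact set of rank-$M$ matrices satisfying*

$$W\subseteq V(E),\qquad V(E)\cap\mathcal A=\varnothing .$$

*Proof:* See Appendix C. ■

Extra integer noise makes the eavesdropper almost blind along all of $W^\perp$, so we may choose $v$ in that known space. The set $\mathcal A$ depends on neither $R$ nor $\delta$, which allows the following induction.

### B. Sufficiency in Theorem 1

Let $\mathcal E$ satisfy the condition in (b) with $j=1$. For a subspace $W$ spanned by integer vectors, put

$$\mathcal E_W=\{E\in\mathcal E:W\subseteq V(E)\}.$$

This set is compact because the rank is constant. We show by downward induction on $\dim W$ that $e_1$ is protectable on $\mathcal E_W$. There is nothing to prove if $\mathcal E_W$ is empty, and this includes the case $\dim W>M$.

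Otherwise $W$ satisfies the hypothesis of Lemma 5. Let $\mathcal A$ be the resulting set. By induction and stacking, $e_1$ is protectable on

$$\mathcal F=\bigcup_{a\in\mathcal A}\mathcal E_{W+\mathbb Ra}.$$

Given $R$ and $\delta$, take a law for $\mathcal F$ with parameters $(R,\delta/2)$, and let $A$ be its amplitude. By (2), its leakage is at most $\delta$ on an open set $\mathcal O\supseteq\mathcal F$.

The set $\mathcal E_W\setminus\mathcal O$ is compact and satisfies the conditions of Lemma 5. It therefore has a law with parameters $(R+A,\delta/2)$. Stacking the two laws completes the induction. Taking $W=\{0\}$ proves (b).

For (a), the absence of binary beams gives rank $M$ throughout $\mathcal E$. By compactness, every $t$ equals $Ex$ with $\|x\|_\infty\le C\|t\|$, where $C$ is uniform on $\mathcal E$. Stack the laws for $e_1,\dots,e_J$ and use subadditivity. ■

## VI. Consequences for Learning and Communication

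### A. Secure and private OTA-FL

Consider $T$ rounds of unbiased aggregation with $d$ coordinates, fixed $\varphi$, and gradients clipped to a fixed norm. The *reference system* sends only the Gaussian noise required for DP at the BS.

**Corollary 1.** *Suppose that $E$ lies in a known compact set without binary beams, and that the learners' gains to the eavesdropper have a known bound. For every $\delta>0$, jammers with sufficient power can add independent signals so that:*

1. *with probability at least $1-\delta$, all $T$ models equal those of the reference system;*
2. *the eavesdropper's entire uplink observation is within total variation $\delta$ of a distribution that does not depend on the data;*
3. *every per-round DP guarantee of the reference system at the BS remains valid.*

*Proof:* See Appendix D. ■

Thus, with enough jamming power, the security constraint of [1] places no limit on $\varphi$ or on the number of learners. Except on an event of probability $\delta$, the jammers add to the model only the noise that privacy requires.

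### B. The wiretap channel with helpers

Now let transmitter 1 hold a message, and let transmitters $2,\dots,J$ be independent helpers. The outputs are $y=x_\Sigma+r_B$ and $z=Ex+r$, with unit-variance Gaussian noise and known $E$. Let $C_s(P)$ be the secrecy capacity when each transmitter has power $P$.

**Corollary 2.** *If a beam $u$ exposes transmitter 1, then $C_s(P)\le\max\{0,\log\|u\|\}$ for every $P$. Otherwise,*

$$\liminf_{P\to\infty}\frac{C_s(P)}{\frac12\log P}\ge c_J>0,$$

*where $c_J$ depends only on $J$.*

*Proof:* See Appendix D. ■

The s.d.o.f. is therefore either zero or at least $c_J$, uniformly over all channel matrices.

## VII. Extension to Error-Free Removal

Allowing a small removal error changes the answer. Without it, signed beams are obstacles too, and we can identify every direction that can be hidden.

**Theorem 3.** *For a known $E$, a direction $x\in\mathbb R^J$ is protectable using $(R,0)$-removable laws if and only if*

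$$a\cdot x=0\quad\text{for every }a\in V(E)\cap\{-1,0,1\}^J.$$

*Proof:* See Appendix E. ■

In particular, the matrix $E_2$ of Section III-A can be blinded with arbitrarily small removal error, but not with zero removal error.

## VIII. Conclusion

On static real channels with unrestricted jamming power, binary beams are the only obstruction to jamming that is keyless, removable and fully blinding at every signal range. This remains true when the eavesdropper's channel is known only to lie in a compact set.

Two questions remain open here. The first is the least power required. The second concerns channels that do have binary beams. With vanishing removal error, Lemma 2 shows that a protectable direction must be orthogonal to every 0/1 vector in $V(E)$. We have proved sufficiency for coordinate directions and for the directions in Theorem 3, but not in general.

## Appendix A
## Proof of Lemma 3

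We use the following continuity bound. Suppose that $(b,Z)$ and $(b',Z')$ can be coupled to agree except with probability $\varepsilon\le1/2$, and that $b,b'$ take at most $N$ values. Then

$$|H(b\mid Z)-H(b'\mid Z')|\le H_2(\varepsilon)+\varepsilon\log N,\tag{3}$$

where $H_2$ is binary entropy. Indeed, let $G$ be the event of agreement. Both entropies lie between $\Pr[G]\,H(b\mid Z,G)$ and that quantity plus the right side of (3).

*Trees.* A tree is either a leaf $\circ$ or a tuple $\tau=(\tau_2,\dots,\tau_J)$ of trees. Let $\nu$ be the branching law in which each node independently has these $J-1$ children with probability $1/J$, and is otherwise a leaf. The mean number of children is $(J-1)/J$. The tree is thus finite almost surely, with expected size $J$. Since $\nu(\tau)\ge J^{-|\tau|}$, we have $H(\nu)\le J\log J$.

For a non-leaf tree put $\pi(\tau)=\prod_{j\ge2}\nu(\tau_j)$. Then $\pi$ is a probability distribution, and

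$$\nu(\tau)=\pi(\tau)/J,\qquad H(\pi)\le J(J-1)\log J.$$

*Symbols.* Choose real numbers $\xi_\tau$, one for each non-leaf tree, that are linearly independent over the countable field $\mathbb Q(v_1,\dots,v_J)$. For $j\ge2$ define

$$a_j(\circ)=0,\qquad a_j(\tau)=a_j(\tau_j)+\xi_\tau .$$

Each $\xi_\tau$ occurs at most once in such a sum, since the subtrees along the recursion decrease in size.

Jammer $j\ge2$ draws a tree from $\nu$ and sets $k_j$ to $v_j$ times the value of $a_j$ at that tree. Jammer 1 sets $k_1=0$ if $b=1$. If $b=0$, it draws $\tau\sim\pi$ and sets $k_1=v_1\xi_\tau$.

*Information at the BS.* Suppose that $b=0$ and jammer 1 draws $\tau$. The coefficient of $\xi_\tau$ in $Y$ is $v(S)$ for a set $S$ containing 1. It is nonzero, so $Y\ne0$.

If $b=1$, all other jammers draw leaves with probability $(1-1/J)^{J-1}>1/3$, and then $Y=0$. Thus the event $Y=0$ has probability at least $q/3$ and implies $b=1$. Consequently,

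$$I(b;Y)\ge\tfrac q3\log\tfrac1q.\tag{4}$$

*Information at the eavesdropper.* Let $P_0,P_1$ be the laws of $Z$ given $b=0,1$. Given $b=1$, the trees of jammers $2,\dots,J$ form a tuple $\tau\sim\pi$, and

$$k+\xi_\tau v=\big(v_1\xi_\tau,\ v_2a_2(\tau),\ \dots,\ v_Ja_J(\tau)\big).$$

The right side is the vector sent when $b=0$ and every jammer draws the tree $\tau$. Hence the observed class $Z(\tau)$ satisfies

$$P_0(Z(\tau))\ge\pi(\tau)\nu(\tau)^{J-1}=J^{-(J-1)}\pi(\tau)^J .$$

Relative entropy is at most cross-entropy, so

$$D(P_1\|P_0)\le(J-1)\log J+JH(\pi)\le J^3\log J .$$

Using $P_0$ as the reference output law gives $I(b;Z)\le qJ^3\log J$. Choose $\log(1/q)=3(J^3\log J+2)$. By (4), $I(b;Y)-I(b;Z)\ge2q$.

*Truncation.* Replace a drawn tree with more than $N_0$ nodes by $\circ$ for jammers $j\ge2$, and by $(\circ,\dots,\circ)$ for jammer 1. The proof of (4) still applies. The probability of any replacement tends to zero as $N_0\to\infty$, independently of $v$. By (3), some $N_0$ depending only on $J$ leaves a gap of at least $q$.

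There are now finitely many outcomes, with probabilities depending only on $J$. This gives $p_0$. Finally, multiply $k$ by a constant to obtain property 3. ■

## Appendix B
## Proof of Lemma 4

*Binning.* Put $N_1=\lceil e^{n(H(b|Y)+\gamma)}\rceil$ and $N_2=\lceil e^{3\lambda n}\rceil$. Choose a uniformly random function

$$f=(\beta,m):\{0,1\}^n\to\{1,\dots,N_1\}\times\{1,\dots,N_2\}.$$

We also write $f,\beta,m$ for the values at $b^n$.

The variables $-\log P(b_i\mid Y_i)$ and $-\log P(b_i\mid Z_i)$ lie in $[0,\log(1/p_0)]$. By Hoeffding's inequality, each of their sums has a given one-sided deviation of $\gamma n/2$ with probability at most $e^{-\lambda n}$.

*Recovery of $b^n$.* Given $Y^n$, list the strings of conditional probability at least $e^{-n(H(b|Y)+\gamma/2)}$. The true string is missing with probability at most $e^{-\lambda n}$. Another listed string has the same $\beta$ with probability at most $e^{-\gamma n/2}$. Thus, for at least half the choices of $f$, the pair $(Y^n,\beta)$ determines $b^n$ with error at most $4e^{-\lambda n}$.

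*Secrecy for one channel.* Fix $E$ and put $\mathsf T=(Z^n,U_E)$. By (C2) and Bayes' rule,

$$P(b^n\mid\mathsf T)\le P(b^n\mid Z^n)\,e^{\gamma n}\,\frac{\psi_E(U_E\mid Z^n)}{p(U_E\mid Z^n)}.$$

The last ratio has mean at most 1, so it exceeds $e^{\gamma n/2}$ with probability at most $e^{-\gamma n/2}$. Therefore, except with probability $2e^{-\lambda n}$,

$$P(b^n\mid\mathsf T)\le p_*:=e^{-n(H(b|Z)-2\gamma)}.$$

Lemma 3 gives $N_1N_2p_*\le4e^{-\gamma n}$.

For fixed $\mathsf T$, consider the strings satisfying this bound. Their total mass in any one bin has variance at most $p_*/(N_1N_2)$ over the choice of $f$. Sum the standard deviations over the bins, and bound the remaining strings by their mass. This gives

$$\mathbb E_f\,\mathrm{TV}\big(P_{f,\mathsf T},\ \mathrm{Unif}\times P_{\mathsf T}\big)\le2e^{-\lambda n}+\tfrac12\sqrt{N_1N_2p_*}\le3e^{-\lambda n}.\tag{5}$$

*Secrecy for all channels.* McDiarmid's inequality [16] states that a function of independent variables with bounded differences $c_i$ exceeds its mean by $\varepsilon$ with probability at most $\exp(-2\varepsilon^2/\sum c_i^2)$. Changing $f$ at one string changes the distance in (5) by at most the probability of that string. Moreover,

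$$\sum_{b^n}P(b^n)^2=(q^2+(1-q)^2)^n\le e^{-qn}.$$

So the distance exceeds $4e^{-\lambda n}$ with probability at most $\exp(-2e^{(q-2\lambda)n})$.

An $(e^{-\lambda n}/A_n)$-net of $\mathcal E$ has $e^{O(n)}$ points. For large $n$, a single $f$ therefore satisfies both the recovery bound and the secrecy bound at every net point. Moving from a net point to a nearby $E$ changes the law of $(b^n,Z^n,U_E)$ by at most $e^{-\lambda n}$.

Fix this $f$. Uniformly on $\mathcal E$, the triple $(m,\beta,U_E)$ is within $O(e^{-\lambda n})$ in total variation of $(\bar m,\beta,U_E)$, where $\bar m$ is independent and uniform.

*The jamming law.* With $\alpha=e^{-\lambda n}$, set

$$w=c+\big(\alpha m+2(A_n+\Theta)\beta\big)e_1.$$

The coordinates are independent. Since $N_1\le2e^n$, the amplitude is as claimed.

For $|s|\le e^{\lambda n}$ and large $n$, we have $|s+\alpha m|\le3e^{2\lambda n}<\Theta/2$. The BS obtains $\beta$ by rounding, and then obtains $c_\Sigma$ and $Y^n$ by (C1). It recovers $b^n$ and hence $m$. The failure event does not depend on $s$.

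The eavesdropper observes

$$\big(s+\alpha m+2(A_n+\Theta)\beta\big)Ee_1+U_E .$$

Replacing $m$ by $\bar m$ costs $O(e^{-\lambda n})$ in total variation, both at $s$ and at $0$. Rounding $s$ to a multiple of $\alpha$ costs at most $\alpha\|E\|$, because of the Gaussian term in $U_E$. The remaining shift moves $\bar m$ by at most $e^{2\lambda n}+1$, and costs at most $(e^{2\lambda n}+1)/N_2$. The total is $O(e^{-\lambda n})$. ■

## Appendix C
## Proof of Lemma 5

Choose $v\in W^\perp$ with $v(S)\ne0$ whenever $1\in S$, and apply Lemma 3. Let $\Delta$ be one plus the diameter of the set of values of $Y$. Choose $\varepsilon>0$ with $(1+2\varepsilon)^J\le e^{\gamma/2}$, and put $\eta=\varepsilon/(8J\Delta)$.

*The exceptional set.* The group $\Lambda=\mathbb Z^J\cap W^\perp$ is a full lattice in $W^\perp$. On the torus $W^\perp/\Lambda$, choose a real trigonometric polynomial with positive mean that is nonpositive outside the open $\eta$-ball around zero. To obtain one, approximate a bump function uniformly and subtract a small constant. Its nonconstant terms have the form $y\mapsto e^{2\pi\mathrm i\,a\cdot y}$ with $a\in\mathbb Z^J\setminus W$. Let $\mathcal A$ be this finite set of frequencies.

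Let $\mathcal E$ be a compact set as in the lemma, and let $E\in\mathcal E$. Then $\ker E\subseteq W^\perp$, and no $a\in\mathcal A$ annihilates $\ker E$. Averages of the polynomial over growing balls in $y+\ker E$ therefore converge to its positive mean. Hence, for every $y\in W^\perp$, some $a\in\Lambda$ satisfies

$$\mathrm{dist}(y-a,\ker E)<\eta.\tag{6}$$

For fixed $a$, condition (6) is open in $(E,y)$, because the rank is constant. Apply compactness to $\mathcal E$ and a closed fundamental domain of $\Lambda$. This gives a constant $C_0$ such that $a$ can always be chosen with $\|y-a\|\le C_0$.

*The carrier.* Let $Q$ be a large integer and put $B=4J\Delta Q$. Let $X_1,\dots,X_n$ be independent and uniform on $\{0,\dots,Q-1\}^J$. Define

$$c=2\Theta\sum_{i=1}^nB^{i-1}(k_i+\Delta X_i).$$

Its amplitude is $e^{O(n)}$.

The possible digits $Y_i+\Delta(X_i)_\Sigma$ are at least 1 apart, determine $Y_i$, and lie in an interval of length $J\Delta Q$. Since $J\Delta Q/(B-1)<1/2$, different digit strings give values of $c_\Sigma$ at least $\Theta$ apart. This proves (C1).

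*Absorbing the ambiguity.* Fix a representative in the support of $k$ for each value of $Z$. Let $k_i^0$ be the representative of $Z_i$. Then $k_i-k_i^0\in\mathbb Rv\subseteq W^\perp$, and its norm is at most a constant $C_1$.

Fix $E$ and $k^n$. Starting from $\rho_{n+1}=0$, proceed through $i=n,\dots,1$. Apply (6) to

$$y_i=(k_i-k_i^0+B\rho_{i+1})/\Delta$$

to obtain $a_i\in\Lambda$. Let $\rho_i$ be the component of $\Delta(y_i-a_i)$ orthogonal to $\ker E$. Then $\rho_i\in W^\perp$ and $\|\rho_i\|\le\Delta\eta$, so the recursion is well defined. Since $B\eta=\varepsilon Q/2$,

$$\|a_i\|\le C_1/\Delta+B\eta+C_0\le\varepsilon Q$$

once $Q$ is large in terms of $C_0$, $C_1$ and $\varepsilon$.

By construction, $k_i-k_i^0-\Delta a_i\equiv\rho_i-B\rho_{i+1}$ modulo $\ker E$. Summing with weights $B^{i-1}$ gives

$$Ec=2\Theta E\sum_iB^{i-1}\big(k_i^0+\Delta(X_i+a_i)\big)+2\Theta E\rho_1.\tag{7}$$

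*The density bound.* The vectors $a_i$ do not depend on $X^n$. Let $\widetilde X^n$ be uniform on the integer box obtained by extending each coordinate range by $\lfloor\varepsilon Q\rfloor$ at both ends. The law of $(X_i+a_i)_{i\le n}$ is at most $(1+2\varepsilon)^{Jn}\le e^{\gamma n/2}$ times the law of $\widetilde X^n$.

The last term of (7) has norm at most $C_2\Theta$, uniformly on $\mathcal E$. Let $\phi$ be the density of $r$, and put $\phi^*(z)=\sup_{\|t\|\le C_2\Theta}\phi(z-t)$. Then $\int\phi^*=O(\Theta^M)$. The density of $U_E$ given $(b^n,k^n)$ is at most

$$e^{\gamma n/2}\;\mathbb E_{\widetilde X}\,\phi^*\Big(z-2\Theta E\sum_iB^{i-1}(k_i^0+\Delta\widetilde X_i)\Big).$$

This function depends on $(b^n,k^n)$ only through $Z^n$. Since $M\le J$, we have $\Theta^M\le e^{3\gamma n/8}$. Its integral is therefore $O(e^{7\gamma n/8})$, which is at most $e^{\gamma n}$ for large $n$. Normalizing it gives $\psi_E$ and proves (C2). Lemma 4 completes the proof. ■

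## Appendix D
## Proofs of Corollaries 1 and 2

*Corollary 1.* Choose $R$ so that, except with probability $\delta/4$, all $dT$ channel uses of the reference system satisfy $|s|\le R$ and $\|t\|\le R$. In each channel use, add an independent draw from a law given by Theorem 1(a) with error $\delta/(4dT)$.

Couple the two systems through the same Gaussian noises. Their models agree until a range violation or a removal failure occurs. This has probability at most $\delta/2$, which proves claim 1.

The signals $t$ of the reference system are independent of all draws of $w$ and $r$. Condition on those signals. If they are in range, the observations $t+Ew+r$ are jointly within $\delta/4$ of the observations $Ew+r$. Adding $\delta/4$ for range violations and $\delta/2$ for the coupling proves claim 2.

For a given broadcast model, the BS receives the reference observation plus noise independent of the data. Claim 3 follows because DP is preserved under post-processing. ■

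*Corollary 2.* Suppose that $u^{\mathsf T}E=\mathbf 1_S^{\mathsf T}$ with $1\in S$. Over a block of length $n$, put $y'=x(S)+r_B$ and $z'=u^{\mathsf T}z$. By independence of the helpers, $y$ is a degraded version of $y'$. By Fano's inequality, it suffices to bound $I(\mathsf M;y')-I(\mathsf M;z')$, where $\mathsf M$ is the message.

If $\|u\|\le1$, this difference is nonpositive. Otherwise, couple the outputs so that $z'=y'+r'$, where $r'$ is independent Gaussian noise of variance $\|u\|^2-1$. The difference is then at most

$$I(x(S);y'\mid z')\le h(r')-h(r'\mid r_B+r')=n\log\|u\|,$$

where $h$ denotes differential entropy.

If transmitter 1 is not exposed, use Theorem 2 with parameters $(2R,1/R)$, for an integer $R\ge2$. Let transmitter 1 add a symbol $s$ uniform on $\{1,\dots,R\}$. The receiver recovers $s+r_B$ except with probability $O(1/R)$. The pair $(s,z)$ is within $1/R$ in total variation of an independent pair. By (3),

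$$I(s;y)\ge\log R-O(1),\qquad I(s;z)=O(1).$$

For the memoryless channel $s\mapsto(y,z)$, the secrecy rate $I(s;y)-I(s;z)$ is achievable [17]. The power used is $O(R^{4C_J})$, which proves the claim. ■

## Appendix E
## Proof of Theorem 3

*Necessity.* Under an $(R,0)$-removable law, distinct values of $w_\Sigma$ are more than $2R$ apart. Let $a=E^{\mathsf T}u\in\{-1,0,1\}^J$.

Every difference $a\cdot w-a\cdot w'$ between support points is also a difference of two values of $w_\Sigma$. To see this, exchange $w_j$ and $w_j'$ where $a_j=-1$, and make them equal where $a_j=0$. Both new vectors lie in the support, because it is a product set.

Thus distinct values of $a\cdot w$ are also more than $2R$ apart. For the signal $t=sEx$, the eavesdropper recovers $s\,a\cdot x+u^{\mathsf T}r$ from $u^{\mathsf T}z$ whenever its magnitude is at most $R$. If $a\cdot x\ne0$, she distinguishes $s=0$ from a suitable fixed multiple of $R$, with error tending to zero as $R\to\infty$.

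*Sufficiency.* Choose $v\in\ker E$ with $a\cdot v\ne0$ for every $a\in\{-1,0,1\}^J\setminus V(E)$. If $v(S)=v(S')$, then $\mathbf 1_S-\mathbf 1_{S'}\in V(E)$, and hence $x(S)=x(S')$.

With independent fair bits $b_{j,i}$, put

$$w_j=\sum_{i=1}^nb_{j,i}(\theta_iv_j+\alpha x_j),\qquad S_i=\{j:b_{j,i}=1\}.$$

Then $w_\Sigma=\sum_i\theta_iv(S_i)+\alpha\sum_ix(S_i)$. Given $R,n,\alpha$, choose the $\theta_i$ so large and so rapidly increasing that the first sum determines every $v(S_i)$, even after a perturbation of size $R+\alpha n\|x\|_1$. These values determine every $x(S_i)$. The BS therefore recovers $w_\Sigma$ without error.

Call an index $i$ *pure* if $S_i$ is empty or full. Reveal to the eavesdropper which indices are pure, together with $S_i$ for all other indices. Since $Ev=0$, the pure indices contribute $\alpha NEx$ to her observation. Here $N$ is conditionally binomial with parameter $1/2$, and its number of trials tends to infinity in probability as $n\to\infty$.

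Rounding $s$ to a multiple of $\alpha$ changes her observation by at most $\alpha\|Ex\|$ in total variation. What remains is a shift of $N$ by at most $R/\alpha+1$, whose total variation cost tends to zero as $n\to\infty$. Choose $\alpha$ small and then $n$ large. ■
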